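# Pointwise Adaptation in Dirichlet Process Normal Mixtures: Smoothing and the Prior for the Variances

Claude

*Autonomous unpublished manuscript*

A Dirichlet process mixture of univariate normals gives each component its own variance, and so is expected to choose the amount of smoothing locally. We show that the usual variance priors do not always achieve this, and we construct priors that do. Under a uniform, gamma or lognormal prior, the posterior misses the minimax rate at a point by a power of $n$, in the worst case over Hölder balls of any order $\beta>2$. Along a subsequence of sample sizes, this happens for a typical density in the sense of Baire. The cause is a new lower bound on the number of normal components needed to make a narrow dip in a density. The inverse gamma prior also loses a power of $n$ in the supremum norm. We join the uniform prior to one of inverse gamma type by a one-parameter family. Under each interior member, with fixed hyperparameters and a true density having a Gaussian envelope, the posterior attains the rate determined by the local smoothness at all points simultaneously, up to a factor $n^{o(1)}$.

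**Key Words:** Gamma process; Heat equation; Location-scale mixture; Posterior contraction; Spatial adaptation; Supremum norm.

## 1. INTRODUCTION

Dirichlet process mixtures of normals have been a standard tool for density estimation since Ferguson (1983), Lo (1984), and Escobar and West (1995). Ishwaran and James (2002) stressed that the prior for the component variances governs how much the data are smoothed. They found that the conjugate inverse gamma prior can be unintentionally informative, and proposed a uniform prior as an automatic alternative. Their examples concern modes and other local features. This raises the question studied here: which variance priors give the right amount of smoothing at each point?

Most existing theory concerns global loss. For mixtures with one common variance, nearly optimal Hellinger rates are due to Ghosal and van der Vaart (2001, 2007), Kruijer, Rousseau, and van der Vaart (2010), and Shen, Tokdar, and Ghosal (2013). See Bariletto and Walker (2026) for recent work on consistency, and Ascolani (2026) for recovery of a finite mixing distribution. Giné and Nickl (2011) and Scricciolo (2014) obtained nearly optimal supremum norm rates for such mixtures when the truth is analytic. For component-specific variances, Canale and De Blasi (2017) proved a Hellinger rate that is slower than minimax.

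Local adaptation is well understood for kernel and histogram estimators (Lepski, Mammen, and Spokoiny 1997; Gach, Nickl, and Spokoiny 2013). The Bayesian supremum norm results of Castillo (2014), Hoffmann, Rousseau, and Schmidt-Hieber (2015), and Naulet (2022) use priors built on localized bases. Closest to our aim is Ročková and Rousseau (2021), who proved local adaptation for wavelet and partition priors in white noise and regression. Mixtures have no such coordinates. Their components overlap at all scales and have positive weights, so a local error cannot simply be subtracted. We will see that positivity is a real obstruction.

### 1.1 THE HIERARCHICAL MODEL

The data $\mathbf X=(X_1,\dots,X_n)$ are iid from a density $f_0$ on $\mathbb R$. Write $\phi(\cdot|\mu,\tau)$ for the normal density with mean $\mu$ and variance $\tau=\sigma^2$, and $\phi,\Phi$ for the standard normal density and distribution function. With $Y_i=(\mu(Y_i),\tau(Y_i))$, the model is

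$$
(X_i|Y_i)\overset{\rm ind}\sim \mathrm N(\mu(Y_i),\tau(Y_i)),\qquad (Y_i|P)\overset{\rm iid}\sim P,\qquad P\sim \mathrm{DP}(\alpha H),\qquad H=\mathrm N(\theta,\sigma_\mu)\otimes G. \tag{1.1}
$$

Thus $G$ is the prior for the variances. We study $f_P=\int\phi(\cdot|\mu,\tau)\,dP$ under the posterior $\Pi(\cdot|\mathbf X)$. Hyperparameters are fixed unless stated otherwise.

Say that $f_0$ is *$(\beta,B)$-smooth at $x$* if there is a polynomial $p_x(y)=\sum_{0\le j<\beta}a_j(y-x)^j$, with all $|a_j|\le B$, such that

$$|f_0(y)-p_x(y)|\le B|y-x|^\beta\qquad\text{for } |y-x|\le 1/B .$$

This holds at every $x$ if the usual Hölder norm satisfies $\|f_0\|_{C^\beta}\le B$. The minimax rate for estimating $f_0(x)$ under this condition is

$$\epsilon_n(\beta)=n^{-\beta/(2\beta+1)} .$$

Throughout, $L=\log n$.

### 1.2 GOALS AND OUTLINE

Section 2 introduces a tempered version of the uniform prior and shows that it adapts at every point (Theorem 1). Section 3 shows that the uniform prior itself does not when $\beta>2$ (Theorem 2). The reason is a deterministic property of normal mixtures (Theorem 3). Together with an elementary bound for the inverse gamma prior, these results determine exactly which members of our family adapt (Corollary 2). Section 4 lists what remains open. All proofs are in the Appendix.

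## 2. A TEMPERED PRIOR FOR THE VARIANCES

For $T>0$ and $0\le\gamma\le1$, let $G_\gamma$ have density

$$
g_\gamma(\tau)\propto e^{-\Psi(\tau)},\qquad \Psi(\tau)=\exp\{(\log (T/\tau))^\gamma\},\qquad 0<\tau\le T. \tag{2.1}
$$

At $\gamma=0$ this is the uniform prior of Ishwaran and James (2002). At $\gamma=1$ it is proportional to $e^{-T/\tau}$, which decays at zero like an inverse gamma density. In between, the cost $\Psi(\tau)$ of a narrow component grows faster than every power of $\log(1/\tau)$ and more slowly than every power of $1/\tau$.

### 2.1 POINTWISE RATES

**Theorem 1.** *Let $G=G_\gamma$ with $0<\gamma<1$, and let $A,B\ge1$. There are constants $C$ and $n_0$, depending only on $A$, $B$ and the prior, with the following property. Put*

$$\Lambda_n=\exp\{C(L^\gamma+L^{1-\gamma}\log L)\}=n^{o(1)} .$$

*Let $f_0$ be any density with $f_0(x)\le Be^{-x^2/B}$ for all $x$. For $n\ge n_0$, outside an event of expected posterior probability at most $n^{-A}$,*

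$$|f_P(x)-f_0(x)|\le \Lambda_n\,\epsilon_n(\beta)$$

*simultaneously for all $x\in\mathbb R$ and $\beta\in[1/B,B]$ such that $f_0$ is $(\beta,B)$-smooth at $x$.*

The prior does not depend on $n$, $\beta$ or $B$. The density may vanish, and away from $x$ it may jump or have no smoothness at all. Roughness elsewhere does not affect the bound at $x$.

The proof first shows that a posterior draw nearly maximizes a penalized likelihood with respect to exchanges of components. The idea of comparing posterior masses of related configurations appears, for wavelet priors, in Hoffmann et al. (2015). We then exchange the components near $x$ for a smooth approximation to $f_0$, and remove boundary terms by a hole-filling iteration of the kind used by Widman (1971). This bounds the total cost $\sum\Psi(\tau_j)$ of the narrow components near $x$, and so excludes components much narrower than the ideal bandwidth.

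### 2.2 UPDATING THE VARIANCES

Tempering requires only a small change to a blocked Gibbs sampler. Given $\tau_k$, draw $U_k$ uniformly from $(0,e^{-\Psi(\tau_k)})$. Given $U_k$ and the other variables, $\tau_k$ has the conditional distribution it would have under the uniform prior, restricted to $\{\tau:\Psi(\tau)<-\log U_k\}$. This set is an interval with right endpoint $T$, so inverse sampling still applies.

## 3. THE STANDARD PRIORS

### 3.1 THE UNIFORM PRIOR

Suppose that $G$ has a density $g$, and that for some $a\ge1$, $\tau_0\in(0,1)$ and $c,C>0$,

$$
g(\tau)\ge e^{-C(\log 1/\tau)^a},\qquad G((0,\tau])\le e^{-c(\log1/\tau)^a},\qquad 0<\tau\le\tau_0. \tag{3.1}
$$

The uniform prior on $[0,T]$ and all gamma priors satisfy this with $a=1$. Lognormal priors satisfy it with $a=2$. In this subsection we also allow the other features used by Ishwaran and James (2002): a gamma prior on $\alpha$, a normal prior on $\theta$, and truncation of the stick-breaking series at any level $N\ge L^2$.

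**Theorem 2.** *Assume (3.1) and let $\beta>2$. There is $\delta_0>0$ with the following property. For every finite normal mixture density $q$ with variances at most $\tau_0$, there are densities $f_n$, with a common Gaussian envelope, such that $f_n\to q$ in $C^\beta$ and in $\mathcal L_1$, and*

$$\Pi\big(f_P(0)-f_n(0)>n^{\delta_0}\epsilon_n(\beta)\,\big|\,\mathbf X\big)\ge1-1/n$$

*with probability tending to one when the data are drawn from $f_n$.*

Since $f_P\ge0$, the predictive density at zero also errs by at least a constant times $n^{\delta_0}\epsilon_n(\beta)$. The failure also occurs for fixed densities.

**Corollary 1.** *Assume (3.1), and let $\beta>2$ and $B>0$. Give the set of densities with $\|f_0\|_{C^\beta}\le B$ the $\mathcal L_1$ metric. For all $f_0$ in a dense $G_\delta$ subset,*

$$\limsup_{n\to\infty}\ \mathbb E_{f_0}\Pi\big(f_P(0)-f_0(0)>n^{\delta_0}\epsilon_n(\beta)\,\big|\,\mathbf X\big)=1 .$$

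The density $f_n$ is essentially $q$ plus a small smooth bump that dips slightly below zero at its center. The positive part of the bump can be fitted with relatively few components, and the dip is too narrow for the likelihood to detect. A minimax estimator infers the dip from smoothness. The posterior does not, because reproducing it takes too many components.

### 3.2 THE NUMBER OF COMPONENTS IN A DIP

**Theorem 3.** *For each $\delta\in(0,1/10)$ there is $c_\delta>0$ with the following property. Let $q$ be a finite normal mixture density, and let $\varepsilon>0$ be sufficiently small in terms of $q$ and $\delta$. Let $f$ be a finite normal mixture whose weights are positive and sum to at most one. Suppose that*

$$\sup_x\Big|\int_{-\infty}^x(f-q)\Big|\le\varepsilon$$

*and that at most $c_\delta\log^2(1/\varepsilon)$ components of $f$ have variance at most $\varepsilon^\delta$. Then $f\ge q-\varepsilon^{1-4\delta}$ everywhere.*

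Thus one component can make a narrow peak, but a narrow dip needs at least of order $\log^2(1/\varepsilon)$ components. Lower bounds for approximation by normal mixtures with a common variance were obtained from moment matrices by Ma, Wu, and Yang (2025). Here the variances are free, and we instead count nodal domains of solutions of the heat equation. Counting zeros under Gaussian smoothing is an old idea, used by Silverman (1981) and by Kalai, Moitra, and Valiant (2010).

### 3.3 THE INVERSE GAMMA PRIOR

The opposite failure is to be expected from Canale and De Blasi (2017). It follows from a prior mass argument as in Castillo (2008), and a crude version suffices here.

**Proposition 1.** *Let $G$ be inverse gamma or $G_1$, and let $\beta>0$. There are densities $f_n$, bounded in $C^\beta$ and with a common Gaussian envelope, and a constant $c>0$, such that*

$$\mathbb E_{f_n}\Pi\big(\|f_P-f_n\|_\infty\ge cL^{-1}n^{-\beta/(2\beta+2)}\,\big|\,\mathbf X\big)\to1 .$$

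Let $\mathcal F(\beta,B)$ be the set of densities with $\|f\|_{C^\beta}\le B$ and $f(x)\le Be^{-x^2/B}$. Theorems 1 and 2 and Proposition 1 immediately give the following.

**Corollary 2.** *Take $G=G_\gamma$ in (1.1), where $0\le\gamma\le1$. Then*

$$\sup_{f_0\in\mathcal F(\beta,B)}\mathbb E_{f_0}\Pi\big(\|f_P-f_0\|_\infty>n^\eta\epsilon_n(\beta)\,\big|\,\mathbf X\big)\to0\qquad\text{for all }\beta,B,\eta>0$$

*if and only if $0<\gamma<1$.*

## 4. DISCUSSION

The two priors compared by Ishwaran and James (2002) fail for opposite reasons. Under the inverse gamma prior, components at the ideal bandwidth are too expensive. Under the uniform prior, much narrower components cost only a constant factor more, and the posterior can save components by using them. Tempering avoids both failures.

The results are asymptotic and univariate, and several questions remain. The factor $\Lambda_n$ is smallest at $\gamma=1/2$, where it still exceeds every power of $\log n$. We do not know whether it can be made logarithmic. Theorem 1 does not cover truncation or hyperpriors. The exponent $\delta_0$ in Theorem 2 is small and has not been optimized. Finally, we do not determine the supremum norm rate under the uniform prior when $\beta\le2$.

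## APPENDIX: PROOFS

Mixtures have nonnegative weights but need not have mass one. Constants $c,C$ may change from line to line, and $n$ is large.

Call a normal density *$(z,M)$-anchored* if $|\mu-z|\le M\sigma$. Part (b) of the next lemma extends the moment matching of Ghosal and van der Vaart (2001) across scales. The clustering of scales in part (c) is analogous to that in Newman (1964).

**Lemma 1.** *Fix $D\ge1$ and let $S$ be large. The constants below depend only on $D$.*

*(a) The product of two $(z,M)$-anchored densities is a multiple of a $(z,2M)$-anchored density. Its mean lies between the two means, and its variance is between one half and one times the smaller variance.*

*(b) Let $\sqrt{\log S}\le M\le S$. Consider a mixture, of mass at most 3, of $(z,M)$-anchored densities with $S^{-D}\le\sigma\le1$. It is uniformly within $S^{-D}$ of a mixture of equal mass that uses at most $CM^2\log S$ of the same densities.*

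*(c) Let $j\in\{0,1,2\}$, $1\le R\le S$, and $K=C\sqrt{\log S}$ with $C$ large. There is a mixture $\Theta_j$ of the densities $\phi(\cdot|t,t^2/K^2)$, $S^{-D}\le t\le2R$, such that for all $y$,*

$$y^j1\{2S^{-D}\le y\le R\}\le\Theta_j(y)\le y^j1\{y>0\}+S^{-D}.$$

**Proof:** (a) The product has variance $\tau_1\tau_2/(\tau_1+\tau_2)$ and mean $(\mu_1\tau_2+\mu_2\tau_1)/(\tau_1+\tau_2)$. The distance from this mean to $z$ is at most $M\sigma_1\sigma_2(\sigma_1+\sigma_2)/(\tau_1+\tau_2)$, which gives the claim.

(b) Enlarge $M$ by a constant factor so that $S^D\phi(M)\le S^{-D}/6$. Each density is then at most $S^{-D}/6$ wherever $|y-z|\ge2M\sigma$. Cover $|y-z|\le2M$ by the interval $|y-z|\le S^{-D}$ and $O(\log S)$ dyadic intervals $t\le\pm(y-z)\le2t$.

On a piece of length $t>2M\sigma$, approximate the density by zero. If $t\le2M\sigma$, the density is bounded by $S^De^{2M^2}$ on the complex disc of radius $t$ about the midpoint. Its Taylor polynomial of degree $CM^2$ is then accurate to $S^{-D}/6$ on the piece. So every density is within $S^{-D}/6$ of a fixed space of dimension $CM^2\log S$. By Carathéodory's theorem, a mixture with at most one more component than this dimension matches the mass and all the coefficients.

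(c) Take

$$\Theta_j(y)=c_j^{-1}\int_{S^{-D}}^{2R}t^{j-1}e^{-K^2(y/t-1)^2/2}\,dt,\qquad c_j=\int_{1/2}^2u^{-j-1}e^{-K^2(u-1)^2/2}\,du\ge c/K .$$

Substitute $u=y/t$. The values of $t$ with $y/t\in[1/2,2]$ contribute at most $y^j1\{y>0\}$, with equality when $2S^{-D}\le y\le R$. For other $t$ the exponential is at most $e^{-K^2/8}$, so their contribution is at most $S^{-D}$. □

### Proof of Theorem 1

Rescale so that $T=1$. Then $\Psi$ is decreasing and $\Psi(\tau/2)\le3\Psi(\tau)$. Since $A$ is arbitrary, it suffices to bound each exceptional probability by $Cn^{-A}$. An error is called *negligible* if it is $O(n^{-D})$, where $D$ can be taken as large as we please. For a nonnegative function $f$ and a weight function $0\le\chi\le1$, put

$$\ell_\chi(f)=\sum_{i=1}^n\chi(X_i)\log f(X_i)-n\int\chi f,$$

and write $\ell$ when $\chi\equiv1$. We may assume that $\max_i|X_i|\le C\sqrt L$ and that the observations are at least $\Delta=n^{-A-3}$ apart.

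*Step 1: Reduction to finitely many atoms.* Let $\Gamma$ be a gamma process with Lévy intensity $\alpha w^{-1}e^{-nw}dw\,H(dy)$ and total mass $|\Gamma|$. Then $P=\Gamma/|\Gamma|$ is $\mathrm{DP}(\alpha H)$ and is independent of $|\Gamma|$ (Ferguson 1973). Let $\mathbb Q$ be the law of $(\Gamma,\mathbf Y)$ obtained by weighting this prior by $\prod_i\phi(X_i|Y_i)\Gamma(dY_i)$ and normalizing.

Under $\mathbb Q$, the pair $(P,\mathbf Y)$ has the posterior law, and $|\Gamma|$ is an independent gamma variable with shape $n+\alpha$ and rate $n$. Given $\mathbf Y$, the measure $\Gamma$ is an independent copy of the prior process plus an atom at each distinct $Y_i$. The weight of that atom is gamma with rate $n$ and shape equal to the multiplicity of $Y_i$.

Given the other hidden variables, $Y_i$ has law proportional to

$$\phi(X_i|y)\Big\{\alpha H(dy)+\sum_{j\ne i}\delta_{Y_j}(dy)\Big\}.$$

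The first term makes the normalizing constant at least $n^{-C}$. On the set $|X_i-\mu|\ge\max(\Delta/2,L\sigma/8)$, the factor $\phi(X_i|y)$ is negligible, so this set has negligible probability. The probability that $Y_i$ is unshared and has variance below $\tau_1$ is at most $n^C\tau_1$. Choose $\tau_1\le(\Delta/L)^2$ to be a sufficiently negative power of $n$. A shared value with variance below $\tau_1$ would put two observations within less than $\Delta/2$ of its mean, which is impossible. Hence, apart from probability $Cn^{-A}$, every $Y_i$ has $|\mu|\le L/4$ and $\tau\ge\tau_1$.

Let $w_0=n^{-A-4}$. Let $\omega$ be the set of atoms $(w,\mu,\tau)$ of $\Gamma$ with $w\ge w_0$, and let $f_\omega$ be the mixture they form. An occupied atom has weight below $w_0$ with probability at most $nw_0$. The prior copy has a Poisson number of atoms above $w_0$, with mean $O(L)$ and locations drawn from $H$. Its other atoms satisfy $\mathbb E\sum w/\sigma\le Cw_0$. Therefore, with $\mathbb Q$-probability at least $1-Cn^{-A}$:

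- every $Y_i$ is located at an atom of $\omega$;
- $\omega$ has at most $2n$ atoms, each with $|\mu|\le L/4$ and $\tau\ge\tau_1$;
- $\big||\Gamma|-1\big|\le L/\sqrt n$ and $\||\Gamma|f_P-f_\omega\|_\infty\le1/n$.

Call this event $\mathcal R$. It suffices to prove the bound for $f_\omega$ in place of $f_P$.

*Step 2: An exchange inequality.* For a set of atoms $\omega'$, write $\Psi(\omega')$ for the sum of $\Psi(\tau)$ over its members. We claim that on $\mathcal R$, apart from probability $n^{-A}$,

$$
\ell(f_{\omega_1}+u)-\ell(f_\omega)+\tfrac12\Psi(\omega\setminus\omega_1)\le CL+C\sum_{j=1}^m\{\Psi(\tau_j')+L^2\}. \tag{A.1}
$$

This holds simultaneously for all $\omega_1\subset\omega$ and all mixtures $u=\sum_{j=1}^m w_j'\phi(\cdot|\mu_j',\tau_j')$ with $m\le n^2$, mass at most 4, $|\mu_j'|\le4L$ and $\tau_1/2\le\tau_j'\le1$.

Let $\lambda=\alpha w^{-1}dw\,H(dy)$ on $\{w\ge w_0\}$, and let $\mathbb L=\sum_{r\ge0}\lambda^{\otimes r}/r!$, a measure on finite sets of atoms. Expanding the definition gives

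$$
\int\sum_{\omega_1\subset\omega}F(\omega_1,\omega\setminus\omega_1)\,\mathbb L(d\omega)=\iint F(\omega_1,\omega_2)\,\mathbb L(d\omega_1)\mathbb L(d\omega_2),\qquad F\ge0. \tag{A.2}
$$

The prior law of $\omega$ is proportional to $e^{-n\int f_\omega}\,\mathbb L(d\omega)$. So, given that every $Y_i$ is located at an atom of $\omega$, its law under $\mathbb Q$ is $Z^{-1}e^{\ell(f_\omega)}\mathbb L(d\omega)$ for a normalizing constant $Z$. Define

$$\Xi(\omega)=\sum_{\omega_1\subset\omega}e^{\Psi(\omega\setminus\omega_1)/2}\int_{\#\nu\le n^2}n^{-3\#\nu}\,e^{\ell(f_{\omega_1\cup\nu})-\ell(f_\omega)}\,\mathbb L(d\nu).$$

Apply (A.2) once to split $\omega$, and once to merge $\omega_1$ with $\nu$. On $\mathcal R$ all weights are at most 2, and $\omega_1\cup\nu$ has at most $n^2+2n$ atoms. Hence

$$\mathbb E_{\mathbb Q}[\Xi;\mathcal R]\le\exp\Big\{\alpha\log(2/w_0)\int e^{\Psi/2}dG\Big\}\,(1+n^{-3})^{n^2+2n}\le n^C .$$

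By Markov's inequality we may assume that $\Xi(\omega)\le n^{C+A}$.

Given $u$, raise any weight below $w_0$ to $w_0$. Restrict the integral in $\Xi$ to sets $\nu$ of $m$ atoms, the $j$th of which lies in

$$[w_j',(1+\xi)w_j']\times[\mu_j',\mu_j'+\xi]\times[(1-\xi)\tau_j',\tau_j'] .$$

If $\xi$ is a sufficiently negative power of $n$, these changes lower $\ell$ by at most 3. The $j$th box has $\lambda$-measure at least $\exp\{-CL^2-3\Psi(\tau_j')\}$, and $m!\le n^{2m}$. Taking logarithms gives (A.1).

*Step 3: Windows and a deviation bound.* Consider intervals $W=[z-h,z+h]$, where $z$ and $h$ are multiples of $n^{-2}$, $|z|\le L/2$ and $1/(nL)\le h\le n^{-1/(2B+1)}$. Call $W$ a *window* if there are $v\in(0,2B]$ and a polynomial $p$ of degree at most $B$ such that

$$
v/2\le p\le2v\ \text{ on }W,\qquad\int_W(f_0-p)^2/p\le1/n. \tag{A.3}
$$

Fix one such $p$ for each window. Put $s=h/L^7$, and let $J_k$ be the interval with center $z$ and radius $h/2+4kLs$. For an integer $0\le k\le L^5$, let

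$$\chi^\circ=1_{J_{k+1/2}}*\phi(\cdot|0,s^2).$$

Let $\chi$ equal $\chi^\circ$ within distance $Ls$ of the endpoints of $J_{k+1/2}$, and equal $1_{J_{k+1/2}}$ elsewhere. Then $\chi-\chi^\circ$ is negligible, both uniformly and in $\mathcal L_1$.

We use two elementary bounds: $\mathbb E\prod_i y(X_i)\le\exp\{n\int(y-1)f_0\}$ for functions $y\ge0$, and $y^\chi-1\le\chi(y-1)$. For a fixed positive bounded function $F$ they give

$$\mathbb E\,e^{\{\ell_\chi(F)-\ell_\chi(f_0)\}/2}\le e^{-\frac n2\int\chi(\sqrt F-\sqrt{f_0})^2},\qquad \mathbb E\,e^{\ell_\chi(f_0)-\ell_\chi(p)}\le e^{n\int\chi(f_0-p)^2/p}\le e .$$

Consider mixtures of $d\le2n$ atoms in $[0,2]\times[-L/4,L/4]\times[\tau_1,1]$. They have a uniform $n^{-3}$-net with at most $n^{Cd}$ members. There are polynomially many pairs $(W,k)$. By a union bound we may assume that

$$
\ell_\chi(p)-\ell_\chi(F)\ge n\int\chi(\sqrt F-\sqrt{f_0})^2-C(d+1)L \tag{A.4}
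$$

for all $W,k,d$ and every $F$ equal to $n^{-2}$ plus a member of the corresponding net.

*Step 4: The exchange.* Fix $W$ and $k$, and write $f=f_\omega$. Call an atom *narrow* if $\sigma<s$ and *wide* otherwise. Let $N_k$ be the number of narrow atoms with mean in $J_k$, and let $E_k$ be the sum of $\Psi(\tau)$ over them. Every narrow atom has $\Psi(\tau)\ge\Psi(s^2)\ge L^3$.

Let $\omega_2$ consist of the narrow atoms with mean in $J_{k+1}$ and the wide atoms with $|\mu-z|\le h+L\sigma$. These wide atoms are $(z,2L^7)$-anchored. Let $\omega_1=\omega\setminus\omega_2$. On the support of $\chi$, the function $f_{\omega_1}$ is negligible. By Lemma 1(b), on that support $f$ is within negligible error of a mixture of at most $L^C+N_{k+1}$ of its own components.

Put $\bar f=(1-\chi)f+\chi p$. Apply (A.4) to an $F$ with $f\le F\le f+2n^{-2}$ on the support of $\chi$. By concavity of the logarithm,

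$$
\ell(\bar f)-\ell(f)\ge\ell_\chi(p)-\ell_\chi(f)\ge\frac n2\int\chi(\sqrt f-\sqrt{f_0})^2-L^C-CLN_{k+1}. \tag{A.5}
$$

We now build a mixture $u$ that replaces $(1-\chi)f_{\omega_2}+\chi p$. Each part below is at least its target at the observations, and has at most the mass of its target, both up to negligible error. Lemma 1 is used with $S=n$.

1. *Wide atoms.* Write $J_{k+1/2}=[b_1,b_2]$, so that $1-\chi^\circ(y)=\Phi((y-b_2)/s)+\Phi((b_1-y)/s)$. Replace $\Phi(\cdot/s)$ by $\Theta_0*\phi(\cdot|0,s^2)$, with $R=L$. This yields a mixture of $(z,2L^7)$-anchored densities with variances at least $s^2$. Multiply it by the wide part of $f_{\omega_2}$ and apply Lemma 1(a,b). We obtain $L^C$ components with variances in $[s^2/2,1]$ and means in $[-4L,4L]$.

2. *Narrow atoms with mean in $J_k$.* Their products with $1-\chi$ are negligible, and we omit them.

3. *Narrow atoms with mean in $J_{k+1}\setminus J_k$.* For such an atom,
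$$(1-\chi^\circ)\phi(\cdot|\mu,\tau)=\int_{y\notin J_{k+1/2}}\phi(\cdot|y,s^2)\,\phi(\cdot|\mu,\tau)\,dy .$$
The range $|y-\mu|>Ls$ is negligible. The rest is a mixture of $(\mu,L)$-anchored densities with variance in $[\tau/2,\tau]$. Lemma 1(b) replaces it by $CL^3$ components.

4. *The polynomial.* Let $\check p=\sum_j(-s^2/2)^jp^{(2j)}/j!$, so that $\check p*\phi(\cdot|0,s^2)=p$. Markov's polynomial inequality and (A.3) show that $v/4\le\check p\le3v$ on $W$. Hence $\chi^\circ\cdot\{(\check p1_W)*\phi(\cdot|0,s^2)\}$ is a mixture with variance $s^2/2$ and means in $W$. It differs negligibly from $\chi p$. Lemma 1(b) replaces it by $L^C$ components.

Finally add $n^{-2}\phi$, which exceeds the negligible errors at every observation. The resulting $u$ is allowed in (A.1). We have $f_{\omega_1}+u\ge\bar f$ at the observations, and $\int(f_{\omega_1}+u)\le\int\bar f+1/n$. Thus $\ell(f_{\omega_1}+u)\ge\ell(\bar f)-1$.

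Combine this with (A.1) and (A.5), and use $CLN_{k+1}\le E_{k+1}/4$. With $Q=L^C\Psi(s^2)$, we get

$$
\frac n2\int_{J_0}(\sqrt f-\sqrt{f_0})^2+\frac14E_{k+1}\le CL^3(E_{k+1}-E_k)+Q. \tag{A.6}
$$

*Step 5: Iteration.* The numbers $E_k+Q$ are nondecreasing and lie in $[1,n^C]$. So some $k\le L^5$ satisfies $E_{k+1}+Q\le(1+L^{-7/2})(E_k+Q)$. For this $k$, the first term on the right of (A.6) is $o(E_k+Q)$. Therefore, for every window,

$$
n\int_{J_0}(\sqrt f-\sqrt{f_0})^2+E_0\le CQ. \tag{A.7}
$$

In particular, each atom with mean in $J_0$ satisfies $(\log1/\tau)^\gamma\le(\log1/s^2)^\gamma+C\log L$. Since $\log(1/s^2)\le3L$, the mean value theorem shows that every such atom has

$$
\sigma\ge\sigma_*:=s\exp(-CL^{1-\gamma}\log L). \tag{A.8}
$$

Neither (A.7) nor (A.8) involves the polynomial chosen for the window.

*Step 6: The error at a point.* If $|x|>L/3$, both $f(x)$ and $f_0(x)$ are negligible. Otherwise, let $f_0$ be $(\beta,B)$-smooth at $x$, and put

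$$\epsilon=\epsilon_n(\beta),\qquad v=f_0(x)+\epsilon,\qquad p=p_x+\epsilon,\qquad h=\frac{v}{nL\epsilon^2}=\frac vL\,n^{-1/(2\beta+1)} .$$

Round $h$ up to the grid, and let $z$ be the grid point nearest to $x$. On $W$ we have $|p-v|\le Ch=o(v)$ and $|f_0-p|\le\epsilon+Ch^\beta\le2\epsilon$. The integral in (A.3) is thus at most $Ch\epsilon^2/v\le C/(nL)$, so $W$ is a window.

Let $I$ be the interval of length $\sigma_*$ centered at $x$. By (A.8), atoms with $\sigma<\sigma_*$ have means outside $J_0$ and are negligible on $I$. By Taylor expansion of the others, $f$ is within negligible error on $I$ of a polynomial of degree $CL$.

A polynomial $\pi$ of degree $d$ satisfies $\sup_I|\pi|\le(d+1)|I|^{-1/2}\|\pi\|_{\mathcal L_2(I)}$. Also, $\int_I(\sqrt f-\sqrt p)^2\le CQ/n$ by (A.3) and (A.7). Writing $U=\sup_I|f-p|$, we obtain

$$U\le\zeta(\sqrt v+\sqrt U)+1/n,\qquad\text{where }\ \zeta^2=\frac{CL^2Q}{n\sigma_*}\le\frac{\Lambda_n}{nh}\le\frac{\Lambda_nL\epsilon^2}{v}.$$

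Hence $U\le C(\zeta\sqrt v+\zeta^2+1/n)$. Since $v\ge\epsilon$, this is at most $CL\Lambda_n\epsilon$. Now use $p(x)-f_0(x)=\epsilon$ and enlarge the constant in $\Lambda_n$. □

### Proof of Theorem 3

In this proof only, $L=\log(1/\varepsilon)$. After a translation, suppose for a contradiction that $f(0)<q(0)-\varepsilon^{1-4\delta}$. Put

$$\kappa=\delta/100,\qquad t_0=\varepsilon^{5\delta},\qquad\varepsilon_1=\varepsilon^{1-5\delta/2}.$$

Add $t_0$ to every variance in $f$ and $q$. Write the difference of the resulting mixtures as $\sum_jw_j\phi(\cdot|\mu_j,\tau_j)$, where the components of $q$ carry negative weights. For $t\ge0$, define

$$V(x,t)=\sum_{j:\tau_j>t}w_j\,\phi(x|\mu_j,\tau_j-t).$$

Away from the *poles* $(\mu_j,\tau_j)$, this function is smooth and solves

$$
\partial_tV+\tfrac12\partial_x^2V=0. \tag{A.9}
$$

Integration by parts gives $|V(x,0)|\le\varepsilon_1$, while $V(0,t_0)=f(0)-q(0)$. All times used below tend to zero with $\varepsilon$. At such times $V\ge-C$, with $C$ depending only on $q$, because the weights of $f$ are positive.

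We need two facts.

*Maximum principle.* Let $O$ be bounded, relatively open in $\{t\ge0\}$, and free of poles. Let $u$ solve (A.9) and be bounded above on $O$. If $u$ tends to zero at every relative boundary point other than a pole, then $u\le0$ on $O$. To see this, run the space-time Brownian motion $(x+B_s,t+s)$ until it leaves $O$. It almost surely misses the finitely many poles. Along its path $u$ is a local martingale bounded above, so the claim follows from Fatou's lemma.

*Zero bound.* A nonzero linear combination of $d$ normal densities with distinct variances has at most $2(d-1)$ real zeros (Kalai et al. 2010). Hence every pointwise limit of linear combinations of $d$ normal densities, with any variances, has at most $2(d-1)$ sign changes.

*Step 1: A scale with few components.* Let $M$ be a large constant depending only on $\delta$. Define the *size* of a component as $|\mu_j|+\sqrt{L\tau_j}$. Given $r\in[\varepsilon^{2\delta},\varepsilon^\delta]$, call a component *local* if its size lies in $[r/M,Mr]$. Local components belong to $f$ and have variance at most $\varepsilon^\delta$.

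There are at least $cL$ choices of $r$ giving disjoint ranges of sizes, with $c$ depending only on $\delta$. If $c_\delta$ is small, we can therefore fix $r$ so that the number $m$ of local components is at most $\kappa^2L/2$. Introduce coordinates

$$\lambda=1+t/t_*,\qquad\xi=\frac{x-r}{r\lambda},\qquad\text{where }t_*=\frac{r^2}{40L}.$$

Let $\mathcal Z$ be the trapezoid $\{|\xi|\le1/2,\ 1\le\lambda\le1/\kappa\}$ in the $(x,t)$ plane. On $\mathcal Z$ we have $|x|\le r/\kappa$ and $t\le t_*/\kappa$.

*Step 2: A path on which $V$ is negative.* The triangle $\{|x|\le r(1-\kappa\lambda),\ t\ge0\}$ contains $(0,t_0)$, since $t_0\le t_*$. Remove the poles, and consider the connected component of $\{V<-\varepsilon^{1-4\delta}\}$ in the triangle that contains this point. The maximum principle, applied to $-\varepsilon^{1-4\delta}-V$, shows that this component reaches a slanted side.

After a reflection, it reaches the right side, where $\xi=-\kappa$. At $(0,t_0)$ we have $\xi\le-1/2$. So there is a path $\mathcal C$ in $\mathcal Z\cap\{-2\kappa\le\xi\le-\kappa\}$ that joins $\xi=-2\kappa$ to $\xi=-\kappa$, and on which $V<-\varepsilon^{1-4\delta}$.

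*Step 3: Removing the other components.* We show that on $\mathcal Z$, each nonlocal kernel is within $\varepsilon^2$ of a polynomial solution of (A.9) of degree at most $k=\lfloor\kappa^2L/2\rfloor$ in $x$. There are three cases.

If its size is below $r/M$, the kernel vanishes unless $\lambda\le3/2$. In that case $|x-\mu|\ge r/5\ge M\sqrt{L\tau}/5$, so the kernel is at most $\varepsilon^2$ for large $M$.

If its size exceeds $Mr$ and $L\tau<Mr^2$, then $|x-\mu|\ge Mr/4\ge\sqrt{ML\tau}/4$. The same conclusion holds.

If $L\tau\ge Mr^2$, consider $\phi(\zeta x|\mu,\tau-\zeta^2t)$ for complex $|\zeta|\le\kappa\sqrt M$. Here $|\zeta^2t|\le\tau/2$ and $|\mathrm{Im}\,\zeta x|^2\le L\tau$. For $\mathrm{Re}\,\tau'>0$, completing the square gives

$$|e^{-w^2/(2\tau')}|\le e^{(\mathrm{Im}\,w)^2/(2\,\mathrm{Re}\,\tau')}.$$

So our function is bounded by $\tau^{-1/2}e^L\le\varepsilon^{-2}$. At $\zeta=1$, its Taylor polynomial of degree $k$ in $\zeta$ has error at most $2\varepsilon^{-2}(\kappa\sqrt M)^{-k-1}$, which is at most $\varepsilon^2$ for large $M$. The function solves (A.9) for every $\zeta$, so each Taylor coefficient is a polynomial solution.

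We conclude that $|V-\tilde V|\le2\varepsilon^2$ on $\mathcal Z$, where $\tilde V$ is the sum of the $m$ local terms and a polynomial solution of degree at most $k$ in $x$.

*Step 4: An oscillating solution.* Put $\Omega=40\kappa L$. For $\vartheta\in[0,2\pi)$, define

$$u=\tilde V+\mathcal E\cos(\Omega\xi+\vartheta),\qquad\mathcal E=2\varepsilon_1\lambda^{-1/2}\exp\{20L(\xi^2\lambda+\kappa^2-\kappa^2/\lambda)\}.$$

The added term solves (A.9), because it is the real part of a constant multiple of

$$(t_*+t)^{-1/2}\exp\Big\{\frac{(x-r+i\kappa r)^2}{2(t_*+t)}\Big\}.$$

For small $\varepsilon$, its envelope $\mathcal E$ has three properties.

- On the bottom of $\mathcal Z$, $\mathcal E\ge2\varepsilon_1>|\tilde V|$.
- On $\mathcal C$, $\mathcal E\le2\varepsilon^{1-7\delta/2}$. Hence $u<0$ on $\mathcal C$ for every $\vartheta$.
- Where $|\xi|\ge1/3$, $\mathcal E\ge1/\varepsilon>-\tilde V$.

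Extend $\mathcal C$ by a segment of constant $t$ from its left endpoint to $\xi=-1/2$, and by another from its right endpoint to $\xi=1/2$. The resulting path $\Sigma$ crosses $\mathcal Z$ from left to right. The two segments have total $\xi$-length $1-\kappa$. Let $Z(\vartheta)$ be the number of zeros of $u$ on them.

*Step 5: An upper bound on the zeros.* On either segment, put $y(\xi)=-\tilde V/\mathcal E$. For a constant $b$, multiply $\tilde V+b\mathcal E$ by a sufficiently narrow normal density in $x$. The result is a combination of at most $m+1$ normal densities, plus a polynomial of degree at most $k$ times a normal density. The last term is a limit of combinations of $k+1$ translates of that density. By the zero bound and Sard's theorem, $y(\xi)=b$ has at most $Z_0=2(m+k+1)$ solutions for almost every $b$. Therefore

$$\int_{|y|<1}|(\arccos y)'|\,d\xi\le\pi Z_0 .$$

The zeros of $u$ are the solutions of $\pm\arccos y(\xi)-\Omega\xi\equiv\vartheta\pmod{2\pi}$. By the change of variables formula, their mean number over $\vartheta$ on a segment of $\xi$-length $l$ is at most $\Omega l/\pi+Z_0$. For almost every $\vartheta$ they are all simple. Fix such a $\vartheta$ with

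$$
Z(\vartheta)\le(1-\kappa)\Omega/\pi+2Z_0. \tag{A.10}
$$

*Step 6: A lower bound on the zeros.* Shrink $\mathcal Z$ so that its sides are the outermost lines on which $\cos(\Omega\xi+\vartheta)=1$. Then $u>0$ on both sides. Between the sides, the bottom contains at least $\Omega/(2\pi)-3$ crests of the cosine, where $u>0$. Each crest lies between two troughs, where $u<0$.

Remove the poles and consider the connected components of $\{u>0\}$ and $\{u<0\}$. Since $u$ is bounded below, the maximum principle shows that every trough is joined to the top by a path in $\{u<0\}$. These paths separate the crests from each other and from the sides. The crests therefore lie in distinct components of $\{u>0\}$.

The function $u$ is unbounded on at most $m$ of these components. Indeed, $u$ is the sum of $m$ nonnegative kernels and a function bounded by some $M_0$. The set where a given kernel exceeds $M_0$ has the form

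$$\big\{(x-\mu_j)^2<(\tau_j-t)\log(b/(\tau_j-t))\big\}$$

for some $b>0$. This set is convex, and $u>0$ on its intersection with the trapezoid, so it meets at most one component. Any component on which $u$ is unbounded meets one of these $m$ sets.

By the maximum principle, the component of each remaining crest reaches the top. It must cross $\Sigma$, and it cannot meet $\mathcal C$. The two segments contain at most $Z(\vartheta)/2+2$ intervals on which $u>0$, and the poles split these at most $m$ more times. Thus

$$\Omega/(2\pi)-3-m\le Z(\vartheta)/2+2+m .$$

With (A.10), this gives

$$\frac{20}\pi\kappa^2L=\frac{\kappa\Omega}{2\pi}\le4m+2k+7\le3\kappa^2L+7,$$

which is false for small $\varepsilon$. □

### Proof of Theorem 2

Write $\epsilon_n=\epsilon_n(\beta)$. Fix $\delta\in(0,1/10)$ with $(1-4\delta)/2>\beta/(2\beta+1)$. For a small $b>0$, to be chosen independently of $q$, put

$$S=n^b,\qquad\rho=Sn^{-1/(2\beta+1)},\qquad\eta=S^{-(2\beta+1)/5},\qquad\psi(y)=(y^2-\eta^2)\phi(y).$$

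Define

$$f_n(x)=(1-c_n)q(x)+L^{-1}\rho^\beta\psi(x/\rho),$$

where $c_n$ is the integral of the second term. For small $b$ we have $0<c_n\le n^{-1/2}$. The second term has $C^\beta$ norm $O(1/L)$, and it is negative only near zero, where $q$ is bounded below. So $f_n$ is a density with the stated convergence and envelope. Moreover,

$$
f_n(0)\le q(0)-\phi(0)L^{-1}\epsilon_nS^{(\beta-2)/5}. \tag{A.11}
$$

*Step 1: A nearby finite mixture.* For $y>\eta$ we have $y^2-\eta^2=(y-\eta)^2+2\eta(y-\eta)$. Apply Lemma 1(c) with $D=2\beta+1$ and $R=S$, and form

$$\phi(y)\{\Theta_2(y-\eta)+2\eta\,\Theta_1(y-\eta)\}$$

together with its mirror image. By Lemma 1(a), these are mixtures anchored at $\pm\eta$ with $M=C\sqrt{\log S}$. Lemma 1(b), with a larger $D$, then gives a mixture $\tilde\psi$ of mass at most 2, with at most $C(\log S)^2=Cb^2L^2$ components, such that

$$\|\tilde\psi-\psi_+\|_\infty\le CS^{-(2\beta+1)} .$$

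The functions $\tilde\psi$ and $\psi_+$ have bounded integrals, and $\|\psi-\psi_+\|_2^2\le2\eta^5$. Hence $\|\tilde\psi-\psi\|_2^2\le CS^{-(2\beta+1)}$.

Define a density $f_n^*$ in the same way as $f_n$, with $\tilde\psi$ in place of $\psi$. For small $b$, it is a finite normal mixture with bounded means, variances in $[n^{-3},\tau_0]$, and $m\le Cb^2L^2$ components. Its distribution function is within $n^{-1/2}$ of that of $q$. We have $f_n^*\ge q/2$, and outside $[-1,1]$ both bumps are at most $e^{-x^2/(10\rho^2)}$. Therefore

$$\int\frac{(f_n-f_n^*)^2}{f_n^*}\le\frac Cn+C\rho^{2\beta+1}S^{-(2\beta+1)}\le\frac Cn .$$

The likelihood ratio of the two samples thus has bounded second moment. Events whose probability tends to zero under $f_n^*$ also have probability tending to zero under $f_n$. So we may take the data to be drawn from $f_n^*$.

*Step 2: The marginal likelihood.* Write $P=\sum_jp_j\delta_{Z_j}$ in stick-breaking order, and let $w_1,\dots,w_m$ be the weights of $f_n^*$. For small $b$, any truncation level $N\ge L^2$ exceeds $m$. Restrict $\alpha$ and $\theta$ to compact sets of positive prior probability, with $\alpha$ bounded away from zero. For each $j\le m$, require that

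$$0\le p_j-(1-1/n)w_j\le1/(2nm)$$

and that $Z_j$ be within $n^{-10}$ of the $j$th component of $f_n^*$.

On this set the density of $(p_1,\dots,p_m)$ is at least $\alpha^m(2n)^{-\alpha}$. By (3.1), the set has prior probability at least $e^{-CmL^a}$. On it, $f_P\ge(1-2/n)f_n^*$ throughout $[-L,L]$, and this interval contains all the data with probability tending to one. With that probability,

$$
\int\prod_{i=1}^n\frac{f_P(X_i)}{f_n^*(X_i)}\,\Pi(dP)\ge\exp(-C_1b^2L^{a+2}). \tag{A.12}
$$

For large $n$, the constant $C_1$ depends on neither $b$ nor $q$, since the components of $q$ contribute only $O(L)$ to the exponent.

*Step 3: Three unlikely events.* For a set $E$ of measures, the integral in (A.12) restricted to $E$ has expectation $\Pi(E)$. Put $N_1=\lceil L^{2a+6}\rceil$ and $\varepsilon=4L^{a+2}/\sqrt n$.

Let $E_1$ be the event that $\sum_{j>N_1}p_j>1/n$. Markov's inequality, split according to whether $\alpha\le\sqrt{N_1}$, gives

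$$\Pi(E_1)\le n\,\mathbb E\{\alpha/(1+\alpha)\}^{N_1}\le\exp(-cL^{a+3}).$$

Let $E_2$ be the event that more than $c_\delta\log^2(1/\varepsilon)$ of the first $N_1$ atoms have variance at most $\varepsilon^\delta$. By (3.1),

$$\Pi(E_2)\le\{N_1G((0,\varepsilon^\delta])\}^{c_\delta\log^2(1/\varepsilon)}\le\exp(-c_1L^{a+2}),$$

where $c_1>0$ depends on neither $b$ nor $q$. Now fix $b$ small enough that also $C_1b^2<c_1/2$.

Let $E_3$ be the event that the distribution functions of $f_P$ and $f_n^*$ differ somewhere by more than $\varepsilon/2$. We use the inequality $\Pr(\|\mathbb F_n-F\|_\infty>t)\le2e^{-2nt^2}$ for the empirical distribution function (Massart 1990). With probability tending to one, $\mathbb F_n$ is within $\varepsilon/4$ of the true distribution function. Multiply the integral over $E_3$ by the indicator of this event. By the same inequality, applied under each $f_P$, the product has expectation at most $2e^{-n\varepsilon^2/8}$.

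By (A.12) and Markov's inequality, $\Pi(E_1\cup E_2\cup E_3|\mathbf X)\le1/n$ with probability tending to one.

Outside these three events, the mixture formed by the first $N_1$ atoms (all of them, if there are fewer) satisfies the hypotheses of Theorem 3. Hence

$$f_P(0)\ge q(0)-\varepsilon^{1-4\delta}\ge q(0)-\epsilon_n .$$

Comparison with (A.11) proves the theorem with $\delta_0=b(\beta-2)/6$. □

### Proof of Corollary 1

The ball is complete in $\mathcal L_1$, and within it $\mathcal L_1$ convergence implies uniform convergence. Finite normal mixtures with variances at most $\tau_0$ and norm strictly below $B$ are dense in it. To see this, mix a given density with a little of a very wide normal density, convolve with a narrow one, and discretize the mixing distribution.

Let $O_k$ be the set of $f_0$ for which the expectation in the corollary exceeds $1-1/k$ for some $n\ge k$. For fixed $n$ the expectation is lower semicontinuous in $f_0$, so $O_k$ is open. It is dense by Theorem 2. Apply Baire's theorem to $\bigcap_kO_k$. □

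### Proof of Proposition 1

Let $q$ be a normal density whose variance is interior to the support of $G$. Put $\rho=n^{-1/(2\beta+2)}$ and

$$f_n=(1-c_n)q+L^{-1}\rho^\beta\phi(\cdot/\rho),\qquad c_n=L^{-1}\rho^{\beta+1}.$$

Then $\mathbb E_{f_n}\prod_i(f_n/q)(X_i)\le\exp(Cn\rho^{2\beta+1})=e^{C/\rho}$. The construction in Step 2 of the proof of Theorem 2, with one component, gives $\int\prod_i(f_P/q)(X_i)\,\Pi(dP)\ge n^{-C}$ with probability tending to one. By Markov's inequality, the marginal likelihood ratio against $f_n$ is at least $e^{-C/\rho}$ with probability tending to one.

On the other hand,

$$\Pi\Big(\int_{\sigma<\rho^{2/3}}\sigma^{-1}dP>1/n\Big)\le n\int_{\sigma<\rho^{2/3}}\sigma^{-1}dG\le\exp(-c\rho^{-4/3}),$$

so the posterior probability of this event tends to zero. Outside it, $f_P$ is uniformly within $1/n$ of a mixture whose $k$th derivative is at most $C\rho^{-2(k+1)/3}$.

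Take $k>3\beta+5$. The $k$th difference of $f_P$ with step $\rho$ is then uniformly $o(\rho^\beta/L)$. The same difference of $f_n$ has supremum norm at least $c\rho^\beta/L$. Hence $\|f_P-f_n\|_\infty\ge c\rho^\beta/L$. □
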